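# An Exponential Lower Bound for Convex Liftings of a Shared Predictive Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating structure optimization (ASO) learns related tasks through a common $h$-dimensional subspace of $\mathbb R^d$. It is nonconvex, and its convex relaxations replace the subspace by a point of a convex set. In this paper, we ask how many shared variables such a formulation needs in order to keep the statistical advantage of ASO. The map from subspaces to shared variables is arbitrary but is fixed before the data are seen, and the tasks interact only through these variables.

For classification with $h\ge2$ and no bound on the weights, we prove that every convex formulation with at most $2^{cd}$ shared variables has a single solution that accepts all labelings of some $\lfloor cd\rfloor$ points, where $c>0$ is an absolute constant. A true subspace already rejects half of the labelings of any $2h$ points. By this worst-case measure, a formulation of subexponential size gains at most a constant factor over learning the tasks separately. For formulations of polynomial size, a version with $d^{1-\epsilon}$ points and almost all labelings holds at an inverse polynomial margin.

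For least squares regression, with $d/h$ large and a sufficiently large finite weight bound, the corresponding threshold is $(d/h)^{\Theta(h)}$ shared variables. The results use no complexity assumption.

**Keywords:** Multitask learning; shared predictive structure; convex relaxation; integrality gap; spherical harmonics

## 1 Introduction

Many applications present a large number of related prediction tasks, each with little training data. Multitask learning (MTL) compensates by estimating a structure that the tasks have in common [1], [2]. In the ASO method of Ando and Zhang [3], this structure is an $h$-dimensional subspace of the feature space $\mathbb R^d$. Once the subspace is known, a task needs on the order of $h$ examples instead of $d$.

The statistical side of this model is well understood. Maurer et al. [4] quantified its advantage over independent learning. Aliakbarpour et al. [5] showed that, for $m$ classification tasks with arbitrary input distributions, on the order of $h+hd/m$ examples per task suffice for constant error. These guarantees concern the global solution of a nonconvex problem.

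Much effort has therefore gone into convex formulations. Argyriou et al. [6] optimized over a shared positive semidefinite matrix. Chen, Tang, Liu, and Ye [7] relaxed the set of rank-$h$ projections to its convex hull. They proved that the resulting program, *r*ASO, solves its nonconvex counterpart when its solution has a large spectral gap. Efficient methods with few examples per task have since been analyzed for regression under assumptions on the inputs [8], [9], [10]. Bairaktari et al. [11] gave conditional hardness results for a model in which the tasks share a few coordinates. These works leave open whether a better convex formulation, perhaps with many more variables, could retain the distribution-free advantage of ASO.

In this paper, we answer this question for all formulations with the architecture of *r*ASO. A fixed map, the *lifting*, sends each subspace to a point $M\in\mathbb R^D$, and each task contributes a convex objective or constraint in $M$. We measure a formulation by its *capacity*: the largest number of points on which one value of $M$ accepts more than half of all labelings. A true subspace has capacity $O(h)$, and independent learning has capacity $O(d)$. We prove the following.

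1. **Classification** (Theorem 5.1). If $h\ge2$, the weights are unbounded, and $D\le2^{cd}$, then the capacity is $\Omega(d)$. If $D$ is polynomial in $d$, then the capacity is at least $\lfloor d^{1-\epsilon}\rfloor$ already for a polynomial weight bound. For $h=1$, by contrast, $d^2$ variables give constant capacity.
2. **Regression** (Theorem 6.1 and Proposition 6.1). Fix a residual tolerance in $(0,1)$, and let $d/h$ and the finite weight bound be sufficiently large. Below about $(d/4h)^{h/2}$ variables the capacity is $\Omega(d/h)$, whereas $(ed/h)^{2h}$ variables give capacity $O(h)$.

The lower bounds need no regularity of the lifting, not even measurability. They allow any convex constraints and any number of variables private to a task. They show that bad solutions exist, but they are not lower bounds on the running time of arbitrary learners.

The closest earlier work concerns single tasks. Daniely et al. [12] proved limits of convex surrogates for learning halfspaces. Chornomaz et al. [13] showed that the dimension of an exact convex formulation of a finite concept class is essentially its sign-rank. Sign-rank is bounded below by Forster's method [14]. Following work of Minsky and Papert [15] and of Bun et al. [16], Bun and Juvekar [17] recently proved that intersections of two halfspaces have sign-rank $2^{\Theta(d)}$. Their proof combines Forster's method with rotational symmetry to reach a question about polynomials. Our proof shares this outline, and credit for it belongs to them.

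The multitask problem needs further ideas. The link to sign-rank comes from separating two convex sets by a hyperplane. Here no two labelings can be separated, because one plane can contain the weight vectors of both. We instead build a certificate that involves all $2^n$ labelings of $n$ points at once. Its sign is known only on a set of measure at most $2^{1-n}$, and it could be negligible there. We exclude this by studying the certificate together with its square, using a smoothness estimate for random frames of $\Omega(d)$ vectors.

Section 2 defines convex formulations and their capacity. Section 3 constructs the certificate, and Section 4 proves the smoothness estimate. Sections 5 and 6 treat classification and regression, and Section 7 concludes.

**Notations.** The unit sphere of $\mathbb R^k$ is $S^{k-1}$, the all-ones vector is $\mathbf 1$, and $\circ$ is the entrywise product. For a matrix $X$, $y\circ X$ multiplies row $i$ by $y_i$. Inequalities between vectors are entrywise. For a multi-index $\mu$, we write $z^\mu=\prod_j z_j^{\mu_j}$ and $|\mu|=\sum_j|\mu_j|$.

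## 2 Multitask Learning Framework

A sample from one task is a pair $T=(X,y)$. The rows $x_i$ of $X\in\mathbb R^{n\times d}$ have norm at most one, and $y\in\{\pm1\}^n$. A *structure* is a matrix $\Theta\in\mathbb R^{h\times d}$ with $\Theta\Theta^T=I$. The formulation of [7] minimizes over $\Theta$ the sum, over the tasks, of

$$f_T(\Theta)=\min_{u,v}\ \frac1n\sum_{i=1}^n \mathrm{loss}(u^Tx_i,y_i)+\alpha\|u-\Theta^Tv\|^2+\beta\|u\|^2. \tag{1}$$

The original ASO is the case $\beta=0$.

Fix a weight bound $B\in(0,\infty]$. We say that $\Theta$ *fits* $T$ if some $v\in\mathbb R^h$ with $\|v\|\le B$ satisfies

$$y\circ X\Theta^Tv\ge\mathbf 1\quad\text{(classification)},\qquad \|X\Theta^Tv-y\|^2\le n\sigma^2\quad\text{(regression)}. \tag{2}$$

Here $\sigma\in(0,1)$ is a fixed tolerance. In both settings, $\Theta$ fits $(X,y)$ if and only if it fits $(y\circ X,\mathbf 1)$.

### 2.1 Convex Formulations

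**Definition 2.1.** A *convex formulation of size $D$* consists of a map $\varphi$ from structures to $\mathbb R^D$ and a convex set $\mathcal C(T)\subseteq\mathbb R^D$ for each sample $T$, such that $\varphi(\Theta)\in\mathcal C(T)$ whenever $\Theta$ fits $T$. A point $M$ *accepts* $T$ if $M\in\mathcal C(T)$.

For a given lifting $\varphi$, the smallest admissible sets are

$$\mathcal K(T)=\operatorname{conv}\{\varphi(\Theta):\Theta\text{ fits }T\}. \tag{3}$$

A convex relaxation of (1) replaces $f_T$ by a convex function $F_T$ with $F_T(\varphi(\Theta))\le f_T(\Theta)$. With the hinge loss, it gives the formulation $\mathcal C(T)=\{M:F_T(M)\le\beta B^2\}$. For example, *r*ASO has $\varphi(\Theta)=\Theta^T\Theta$ and, with $\eta=\beta/\alpha$,

$$F_T(M)=\min_u\ \frac1n\sum_i\mathrm{loss}(u^Tx_i,y_i)+\alpha\eta(1+\eta)\,u^T(\eta I+M)^{-1}u$$

on the domain $0\preceq M\preceq I$, $\operatorname{tr}M=h$. Private variables such as $u$ are minimized out and do not count toward $D$. With a suitable sublevel set, the definition also covers the formulation of [6], and moment relaxations in which the tasks are coupled only through moments of $\Theta$.

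### 2.2 Capacity

**Definition 2.2.** The *capacity* of a formulation is the supremum of those $n$ for which there are $X\in\mathbb R^{n\times d}$ and $M\in\mathbb R^D$ such that $M$ accepts $(X,y)$ for more than half of all $y\in\{\pm1\}^n$.

On such a design, acceptance says little about generalization, since random labels are accepted too.

By Cover's theorem [18], at most half of the labelings of $n\ge2h$ points in $\mathbb R^h$ are separable by a hyperplane through the origin. A true structure thus has capacity below $2h$ in classification. Independent learning accepts every sample that is separable in $\mathbb R^d$, and has capacity below $2d$.

Two examples in classification show that convexity does not always force a large capacity.

- If $h=1$, take $\varphi(\Theta)=\Theta^T\Theta$ and the constraints $y_iy_jx_i^TMx_j>0$ for all $i,j$. Each $M$ accepts at most two labelings.
- If $B<\infty$, take a $1/(2B)$-net of the structures in operator norm, with at most $(1+4B)^{hd}$ elements. Map each structure to the simplex vertex indexed by a nearest net point. Let $\mathcal C(T)$ be the face spanned by the net points whose features separate $T$. The capacity is below $2h$.

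The second example is exhaustive search. We show that exponential size cannot be avoided once $h\ge2$ and $B$ is large.

## 3 A Dual Certificate for Small Capacity

In this section, we turn a formulation of small capacity into a low-rank function of a random design and a random structure.

### 3.1 Random Designs and Structures

Fix a number of blocks $p\le h$, let $k=\lfloor d/p\rfloor$, and let $n<k$. Let $Z=(Z_1,\dots,Z_p)$ range over $p$-tuples of $n\times k$ matrices with orthonormal rows. Let $\theta=(\theta_1,\dots,\theta_p)$ range over $(S^{k-1})^p$. Both spaces carry their uniform probability measures. The design

$$X(Z)=p^{-1/2}[Z_1,\dots,Z_p,0]\in\mathbb R^{n\times d}$$

has orthonormal rows. Let $\Theta(\theta)$ be any structure whose row $c$, for $c\le p$, equals $\theta_c$ on block $c$ and zero elsewhere. For each $\lambda>0$ and $c\le p$, a vector $v$ of norm $\lambda\sqrt p$ then gives

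$$X(Z)\Theta(\theta)^Tv=\lambda Z_c\theta_c. \tag{4}$$

Write $Z\theta=(Z_1\theta_1,\dots,Z_p\theta_p)$. For a tuple $a=(a_1,\dots,a_p)$, put $\|a\|=\max_c\|a_c\|_2$. A sign vector $y$ acts on all blocks of $a$ or of $Z$ simultaneously.

For $a\in(\mathbb R^n)^p$ with $\|a\|\le1$, let $\nu_a$ be the following law of $(Z,\theta)$. Draw $Z$ uniformly, draw independent uniform unit vectors $\zeta_c\in\ker Z_c$, and set

$$\theta_c=Z_c^Ta_c+\sqrt{1-\|a_c\|^2}\,\zeta_c. \tag{5}$$

This is the law of an independent uniform pair conditioned on $Z\theta=a$. By rotation invariance, both of its marginals are uniform.

A *profile* is a function of the form

$$G(a)=\mathbb E_{\nu_a}\langle U(Z),W(\theta)\rangle,$$

where $U$ and $W$ are Borel maps into the unit ball of a Euclidean space of any finite dimension.

### 3.2 Construction of the Certificate

We use Forster's theorem [14] in the following form. Suppose that $N\ge D+1$ and that any $D+1$ of the vectors $z_1,\dots,z_N\in\mathbb R^{D+1}$ are linearly independent. Then there is an invertible matrix $\Lambda$ such that the unit vectors $w_j=\Lambda z_j/\|\Lambda z_j\|$ satisfy

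$$\frac1N\sum_jw_jw_j^T=\frac{I}{D+1}. \tag{6}$$

**Lemma 3.1.** *Let $A\subseteq\{a:\|a\|\le1\}$ be nonempty and compact, and let $\varepsilon>0$ and $0<\delta\le1/2$. Assume that $\Theta(\theta)$ fits $(X(Z),\mathbf 1)$ whenever $Z\theta$ is within distance $\varepsilon$ of $A$. Consider a convex formulation of size $D$ in which, for every $Z$, each $M$ accepts at most $(1-\delta)2^n$ labelings of $X(Z)$. Then there are profiles $G$ and $H$, with $0\le H\le1$, such that*

- *(P1) $G(a)\ge H(a)$ for all $a\in A$;*
- *(P2) $\sum_{y\in\{\pm1\}^n}G(y\circ a)=0$ for all $a$;*
- *(P3) $\mathbb E\,H(Z\theta)\ge\delta/(D+1)$ for independent uniform $Z$ and $\theta$.*

**Proof.** Partition $(S^{k-1})^p$ into $N\ge D+1$ Borel cells of equal measure and diameter at most $\varepsilon$. Choose a point $\theta^j$ in cell $j$, and set

$$M_j=\varphi(\Theta(\theta^j)),\qquad J(Z)=\{j:\operatorname{dist}(Z\theta^j,A)\le\varepsilon\}.$$

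If $Z\theta\in A$, then the cell of $\theta$ belongs to $J(Z)$. In particular, $J(Z)$ is nonempty by (5). The polytope

$$K_y(Z)=\operatorname{conv}\{M_j:j\in J(y\circ Z)\}$$

lies in $\mathcal C(X(Z),y)$. Hence

$$\bigcap_{y\in Y}K_y(Z)=\emptyset\quad\text{whenever }|Y|>(1-\delta)2^n. \tag{7}$$

Only finitely many polytopes occur in (7), so (7) survives a small perturbation of the points $M_j$. We may therefore assume that any $D+1$ of the vectors $z_j=(M_j,1)$ are independent. Let $\Lambda$ and $w_j$ be as in (6).

Fix $Z$, and choose an index $j(y)\in J(y\circ Z)$ for each $y$. Consider the families $(U_y)_y$ in $\mathbb R^{D+1}$ that satisfy

$$\sum_yU_y=0,\qquad\|U_y\|\le1,\qquad\langle U_y,w_j\rangle\ge0\ \text{ for all }j\in J(y\circ Z).$$

They form a nonempty compact set. Take a family that maximizes $\sum_y\langle U_y,w_{j(y)}\rangle$, and let $Y=\{y:\|U_y\|<1\}$.

We claim that $|Y|\le(1-\delta)2^n$. Otherwise, by (7), the compact convex set $\prod_{y\in Y}K_y(Z)$ misses the diagonal of $(\mathbb R^D)^Y$. Strict separation gives linear functions $\ell_y$ with

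$$\sum_{y\in Y}\ell_y=0,\qquad\sum_{y\in Y}\min_{K_y(Z)}\ell_y>0.$$

After adding constants that sum to zero, we obtain affine functions that sum to zero and are positive on their respective polytopes. Write them as $M\mapsto\langle U'_y,\Lambda(M,1)\rangle$. Adding a small positive multiple of $U'_y$ to $U_y$, for all $y\in Y$, preserves the constraints and increases the objective. This contradicts maximality. Thus $\|U_y\|=1$ for at least a $\delta$ fraction of the labelings.

Carry out this construction for each $Z$ in which every row of $Z_1$ has a positive first nonzero entry. Let the choices depend only on the finite data $(J(y\circ Z))_y$, and define $U(y\circ Z)=U_y$. This specifies a Borel map $U$ on all tuples. Let $W(\theta)=w_j$ on cell $j$, and put

$$g=\langle U(Z),W(\theta)\rangle,\qquad G(a)=\mathbb E_{\nu_a}g,\qquad H(a)=\mathbb E_{\nu_a}g^2.$$

The function $H$ is a profile because $g^2=\langle U\otimes U,W\otimes W\rangle$.

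If $Z\theta\in A$, then $0\le g\le1$, which gives (P1). If $(Z,\theta)$ has law $\nu_a$, then $(y\circ Z,\theta)$ has law $\nu_{y\circ a}$. Together with $\sum_yU(y\circ Z)=0$, this gives (P2). Finally, for independent $Z$ and $\theta$, (6) yields $\mathbb E g^2=\mathbb E\|U\|^2/(D+1)\ge\delta/(D+1)$, which is (P3). ∎

## 4 Smoothness of Profiles

The maps $U$ and $W$ may be very irregular. In this section, we show that their profile nevertheless has a Taylor expansion of high order with universal bounds. Regularity of spherical averages was exploited by Lafforgue [19] in another setting. We need a version for frames.

Let $P_i$ be the Gegenbauer polynomial of degree $i$ for $S^{q-1}$, $q\ge3$, normalized by $P_i(1)=1$. We use two classical facts [20]. First, by the Funk–Hecke formula, averaging over the points that have inner product $\tau$ with a given point multiplies the spherical harmonics of degree $i$ by $P_i(\tau)$. Second, Laplace's formula states that

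$$P_i(\tau)=\mathbb E\,z(\tau)^i,\qquad z(\tau)=\tau+\sqrt{-1}\,\xi\sqrt{1-\tau^2}, \tag{8}$$

where $\xi$ is a coordinate of a uniform point of $S^{q-2}$. In particular, $|P_i|\le1$ on $[-1,1]$.

**Lemma 4.1.** *For all $i\ge0$, $0\le j\le(q-3)/2$, and $|\tau|\le1/2$, we have $|P_i^{(j)}(\tau)|\le j!\,16^j$.*

**Proof.** Put $\omega=1-\xi^2$. Since $|z(\tau)|^2=1-(1-\tau^2)\omega$, we have $|z(\tau)|\le1-3\omega/8$. On the complex disc of radius $5/8$ about zero, $z$ is analytic and $|z'|\le2$. Hence $|z|\le1$ on the disc of radius $\omega/8$ about $\tau$. Cauchy's estimate bounds the $j$th derivative of $z^i$ at $\tau$ by $j!\,(8/\omega)^j$.

The variable $\omega$ has the law $\mathrm{Beta}((q-2)/2,1/2)$, so

$$\mathbb E\,\omega^{-j}=\prod_{l=1}^j\frac{q-1-2l}{q-2-2l}\le2^j.$$

We may therefore differentiate (8) under the expectation, and the bound follows. ∎

**Lemma 4.2.** *Let $G$ be a profile, and assume that $q=k-n+1\ge5$.*

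*(a) If $\|a_c\|\le1/2$, then replacing block $a_c$ by zero changes $G(a)$ by at most $16\|a_c\|$.*

*(b) Let $p=2$. There are homogeneous polynomials $G_j$ of degree $j$, for $0\le j<(q-3)/2$, such that $|G_j(a)|\le(32\|a\|)^j$ and*

$$\Big|G(a)-\sum_{j<s}G_j(a)\Big|\le(32\|a\|)^s \tag{9}$$

*for all integers $1\le s\le(q-3)/2$ and all $\|a\|\le1/2$. Every coefficient of $G_j$ has absolute value at most $(32j)^j$, where $0^0=1$.*

**Proof.** Fix unit vectors $e_1,\dots,e_p\in\mathbb R^n$. Let $O_c$ be an orthogonal matrix with first row $e_c^T$, and condition on the last $n-1$ rows of every $O_cZ_c$. The first row $Z_c^Te_c$ is then uniform on the unit sphere of the $q$-dimensional complement of those rows. If $a_c=\tau_ce_c$, then (5) makes $\theta_c$ uniform among the points of that same sphere whose inner product with $Z_c^Te_c$ is $\tau_c$.

Expand $U$ and $W$ in spherical harmonics on the product of these $p$ spheres, and apply the Funk–Hecke formula. The coefficients that arise are the inner products of matching components of $U$ and $W$. By the Cauchy–Schwarz inequality, their absolute values sum to at most one. Averaging over the conditioning gives

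$$G(\tau_1e_1,\dots,\tau_pe_p)=\sum_{i\in\mathbb Z_{\ge0}^p}b_i\prod_{c=1}^pP_{i_c}(\tau_c),\qquad\sum_i|b_i|\le1, \tag{10}$$

where the $b_i$ do not depend on $\tau_1,\dots,\tau_p$. Part (a) follows from Lemma 4.1 with $j=1$.

For (b), suppose first that $W$ is smooth. By (5), $G$ is then smooth on $\|a\|<1$. Let $G_j$ be its homogeneous Taylor terms at zero. For $\|a\|=1$, $|\tau|\le1/2$, and $j\le(q-3)/2$, formula (10), Lemma 4.1, and the Leibniz rule give

$$\Big|\frac{d^j}{d\tau^j}G(\tau a)\Big|\le j!\,(j+1)16^j\le j!\,32^j.$$

Taylor's theorem in $\tau$ yields the bound on $G_j$ and (9).

A general $W$ is an $L^2$ limit of smooth maps into the unit ball. The corresponding profiles converge uniformly, because $\theta$ is uniform under every $\nu_a$. Their Taylor terms lie in bounded subsets of finite-dimensional spaces. Passing to a convergent subsequence proves both bounds for $G$.

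Finally, by polarization, the symmetric $j$-linear form of $G_j$ is at most $(32j)^j/j!$ in absolute value on coordinate vectors. Each coefficient of $G_j$ is such a value times a multinomial coefficient, which is at most $j!$. ∎

## 5 Convex Formulations for Classification

In this section, we show that (P1)–(P3) cannot hold for two blocks unless $D$ is exponentially large.

### 5.1 A Dominant Monomial

We first find a point at which one term of a polynomial outweighs all the others. This is the classical maximum-term argument, and such points are called lopsided in [21]. We need explicit bounds.

**Lemma 5.1.** *Let $Q(z)=\sum_\mu b_\mu z^\mu$ be a polynomial in $N$ variables with all $|b_\mu|\le1$. Let $0<\kappa\le1/(8N)$, and let $s\ge1$ be an integer. Suppose that $|b_\mu|\ge\kappa^s$ for some $\mu$ with $|\mu|\le s$. Then there are $\rho\in[\kappa^{9s},\kappa^{4s}]^N$ and $\mu^*$ such that*

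$$\lambda:=|b_{\mu^*}|\rho^{\mu^*}\ge\kappa^{9s^2},\qquad\sum_{\mu\ne\mu^*}|b_\mu|\rho^\mu\le\lambda/3.$$

**Proof.** Put $\Delta_i=8s-2\min(i,2s)$ and $\Psi(\mu)=\sum_j\sum_{0\le i<\mu_j}\Delta_i$. Then $4s|\mu|\le\Psi(\mu)\le8s|\mu|$.

Let $\mu^*$ maximize $|b_\mu|\kappa^{\Psi(\mu)}$. The maximum is at least $\kappa^{s+8s^2}$. Since $|b_{\mu^*}|\le1$, we get $4s|\mu^*|\le s+8s^2$, and so $|\mu^*|\le2s$.

Set $\chi_j=\Delta_{\mu^*_j}+1\in[4s,9s]$ and $\rho_j=\kappa^{\chi_j}$. We have $\Delta_i\le\chi_j-1$ for $i\ge\mu_j^*$. Because $\mu_j^*\le2s$, we also have $\Delta_i\ge\chi_j+1$ for $i<\mu^*_j$. Therefore

$$\Psi(\mu)-\Psi(\mu^*)\le\chi^T(\mu-\mu^*)-|\mu-\mu^*|. \tag{11}$$

Taking $\mu=0$ shows that $\chi^T\mu^*\le\Psi(\mu^*)$, whence $\lambda\ge\kappa^{9s^2}$. Maximality and (11) give $|b_\mu|\rho^\mu\le\lambda\kappa^{|\mu-\mu^*|}$. The other terms thus sum to at most

$$\lambda\Big[\Big(\frac{1+\kappa}{1-\kappa}\Big)^N-1\Big]\le\lambda(e^{2/7}-1)\le\lambda/3.\qquad∎$$

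### 5.2 The Lower Bound

The following theorem is the main result of the paper.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $2\le h\le d$, $n,D\ge1$, and $0<\delta\le1/2$. Put*

$$L=\ln\frac{2(D+1)}{\delta},\qquad R=\frac d{n+L}.$$

*Assume that $R\ge C$ and $B\ge d^{601t}$, where $t=\lceil L/\ln R\rceil$. Then, for every convex formulation of size $D$ for classification, there are a design $X$ with $n$ orthonormal rows and a point $M$ that accepts more than $(1-\delta)2^n$ labelings of $X$.*

**Proof.** Suppose not. Take $p=2$, $\gamma=d^{-600t}$, and

$$A=\{a:\ \|a\|\le1,\text{ and }a_1\ge\gamma\mathbf 1\text{ or }a_2\ge\gamma\mathbf 1\}.$$

If $Z\theta$ is within $\gamma/2$ of $A$, then (4) with $\lambda=2/\gamma$ shows that $\Theta(\theta)$ fits $(X(Z),\mathbf 1)$, since $2\sqrt2/\gamma\le B$. Lemma 3.1 supplies profiles $G$ and $H$. For large $C$ we have $t\le2L$ and $96t\le(q-3)/2$, where $q=\lfloor d/2\rfloor-n+1$. Hence (9) applies to both profiles for every $s\le96t$.

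*Step 1: $H$ is large at a point near zero.* Put $r=R^{-1/4}$. For fixed $Z_c$, the function $\|Z_c\theta_c\|$ is 1-Lipschitz on $S^{k-1}$, and its mean is at most $\sqrt{n/k}\le r/2$. Concentration on the sphere [22] gives an absolute constant $c_0>0$ with

$$\Pr(\|Z\theta\|>r)\le4e^{-c_0dr^2}=4e^{-c_0\sqrt R\,(n+L)}\le e^{-L}.$$

By (P3), $\mathbb EH(Z\theta)\ge2e^{-L}$. Since $H\le1$, some $a^0$ with $\|a^0\|\le r$ satisfies $H(a^0)\ge e^{-L}\ge R^{-t}$.

*Step 2: $G$ is large at a point of $A$.* Let $a^+$ be obtained from $a^0$ by taking the absolute value of every entry and adding $r/\sqrt n$. Put $a(\tau)=(1-\tau)a^++\tau a^0$. Then $\|a(\tau)\|\le2r$ on $[0,1]$. For $\tau\le1/2$, every entry of $a(\tau)$ is at least $r/(2\sqrt n)\ge\gamma$, so $a(\tau)\in A$.

By (9), some polynomial $\pi$ of degree less than $8t$ satisfies $|H(a(\tau))-\pi(\tau)|\le(64r)^{8t}$ on $[0,1]$. Chebyshev's bound on the growth of a polynomial outside an interval gives $|\pi(1)|\le6^{8t}\max_{[0,1/2]}|\pi|$. Let $a^1=a(\tau)$ for a maximizing $\tau\in[0,1/2]$. Then

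$$R^{-t}\le H(a^0)\le6^{8t}H(a^1)+2(384r)^{8t}.$$

Since $r^{8t}=R^{-2t}$, the last term is at most $R^{-t}/2$ for large $C$. By (P1),

$$G(a^1)\ge H(a^1)\ge\tfrac12\,6^{-8t}R^{-t}\ge R^{-2t}.$$

*Step 3: $G$ has a large Taylor coefficient.* Apply (9) to $G$ at $a^1$ with $s=16t$. The remainder is at most $(64r)^{16t}\le R^{-2t}/2$. There are at most $(2n+1)^{16t}\le d^{16t}$ monomials of degree less than $16t$, and each lies in $[0,1]$ at $a^1$. One of them therefore has a coefficient of absolute value at least

$$\tfrac12R^{-2t}d^{-16t}\ge\kappa^{16t},\qquad\text{where }\kappa=d^{-2}.$$

*Step 4: the signs of $G$ are those of one monomial.* Let $s=32t$ and $Q(z)=\sum_{j<3s}G_j(\kappa z)$, a polynomial in $2n$ variables. By Lemma 4.2, its coefficients of degree $j$ are at most $(32j\kappa)^j\le1$ in absolute value. By Step 3, one of its coefficients of degree at most $s$ is at least $\kappa^s$ in absolute value. Let $\rho$, $\mu^*$, and $\lambda$ be given by Lemma 5.1.

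For $\epsilon\in\{\pm1\}^{2n}$, the point $a^\epsilon=\kappa\,\epsilon\circ\rho$ satisfies $32\|a^\epsilon\|\le\kappa^{4s}$. Hence (9) gives

$$|G(a^\epsilon)-Q(\epsilon\circ\rho)|\le\kappa^{12s^2}\le\lambda/3.$$

It follows that $G(a^\epsilon)$ is nonzero and has the sign of $b_{\mu^*}\epsilon^{\mu^*}$.

Every entry of $\kappa\rho$ is at least $\kappa^{9s+1}\ge\gamma$. If $\epsilon$ has at most one negative entry, then one of the two blocks of $a^\epsilon$ is entirely positive. In that case $a^\epsilon\in A$, and (P1) gives $G(a^\epsilon)\ge0$. Taking $\epsilon=\mathbf 1$ shows that $b_{\mu^*}>0$. Flipping one entry at a time shows that every exponent $\mu^*_j$ is even.

Thus $G(a^\epsilon)>0$ for every $\epsilon$. Summing over $\epsilon=(y,y)$ contradicts (P2). ∎

### 5.3 Discussion

The theorem has the following consequences for ASO and for prediction.

**Corollary 5.1.** *There is an absolute constant $c>0$ such that the following holds for classification with $B=\infty$, $n=\lfloor cd\rfloor$, and $2\le h\le n$. For every lifting into $\mathbb R^D$ with $D\le2^{cd}$, there are a design $X$ with $n$ orthonormal rows and a point $M$ with these properties.*

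*(a) $M\in\mathcal K(X,y)$ for every $y\in\{\pm1\}^n$.*

*(b) Consider ASO with the hinge loss, $\alpha>0$, and $\beta=0$, on the $2^n$ tasks $(X,y)$. Every convex relaxation that uses this lifting has value at most zero. For every structure, the average ASO objective is at least*

$$\frac12-\sqrt{\frac{h\ln(en/h)}{2n}}-\frac1{4\alpha n}.$$

*(c) Fix $n'\ge1$ and any rule that builds a classifier from the shared variable and a task's own sample. There is a linearly separable distribution such that $M$ accepts every sample from it, while the rule, given $M$ and $n'$ examples, has expected error at least $(1-n'/n)/2$.*

**Proof.** (a) Apply Theorem 5.1 to the sets (3) with $\delta=2^{-n}$. Here $n+L\le4cd$, so $c=1/(4C)$ suffices.

(b) Each $F_{(X,y)}$ is at most zero at the lifted structures that fit $(X,y)$. By convexity, it is at most zero at $M$.

For the lower bound, write $u=\Theta^Tv+w$. Since the rows of $X$ are orthonormal, $w$ lowers the average hinge loss by at most $\|w\|/\sqrt n$. It costs $\alpha\|w\|^2$, so its net gain is at most $1/(4\alpha n)$. The hinge loss of $\Theta^Tv$ is at least its classification error. By Sauer's lemma, a fixed $\Theta$ produces at most $(en/h)^h$ sign patterns. By Massart's lemma [23], the best of them has expected error at least $1/2-\sqrt{h\ln(en/h)/(2n)}$ against a uniform $y$.

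(c) Draw $y$ uniformly, and consider the uniform distribution on the pairs $(x_i,y_i)$. A structure that fits $(X,y)$ fits every sample $T'$ from this distribution, so $M\in\mathcal K(X,y)\subseteq\mathcal K(T')$. A test point is unseen with probability at least $1-n'/n$. Its label is then independent of $M$ and $T'$. Averaging over $y$ proves the claim. ∎

In part (c), the point $M$ remains a solution however many tasks are drawn from that distribution. More tasks therefore do not remove it.

Very small margins are not needed against formulations of polynomial size. Fix $b\ge1$ and $0<\epsilon<1$, and take $D\le d^b$, $n=\lfloor d^{1-\epsilon}\rfloor$, and $\delta=1/d$. For large $d$ we have $t=O(b/\epsilon)$. Theorem 5.1 then applies with the polynomial weight bound $B=d^{O(b/\epsilon)}$.

## 6 Convex Formulations for Regression

In this section, we show that the required size in regression is polynomial for fixed $h$, with an exponent proportional to $h$.

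### 6.1 The Lower Bound

For $f\in L^2(S^{k-1})$, let $\mathcal Rf(Z_1)$ be the average of $f$ over the unit sphere of $\ker Z_1$. Let $\mathcal Ef$ be the constant function equal to the mean of $f$. Operators of this kind were studied by Klartag and Regev [24]. A simple estimate is enough here.

**Lemma 6.1.** *If $k\ge3$ and $1\le n<k$, then $\|\mathcal R-\mathcal E\|^2\le2/(k-n)$.*

**Proof.** It suffices to bound $\|\mathcal Rf\|$ when $f$ has mean zero. Let $\zeta,\zeta'$ be independent uniform unit vectors in the kernel of one random $Z_1$, and put $\tau=\zeta^T\zeta'$. The pair is rotation invariant, with $\mathbb E\tau=0$ and $\mathbb E\tau^2=1/(k-n)$. Let $f_i$ be the harmonic components of $f$. The Funk–Hecke formula with $q=k$ gives

$$\|\mathcal Rf\|^2=\mathbb Ef(\zeta)f(\zeta')=\sum_{i\ge1}\|f_i\|^2\,\mathbb EP_i(\tau).$$

The term $i=1$ vanishes. For $i\ge2$, (8) gives $|P_i(\tau)|\le\mathbb E_\xi|z(\tau)|^2\le\tau^2+1/(k-1)$. Taking the expectation over $\tau$ proves the bound. ∎

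**Theorem 6.1.** *Let $k=\lfloor d/h\rfloor\ge8$, $\sigma\in(0,1)$, and $B\ge64d^{(h+1)/2}$. Every convex formulation for regression whose size satisfies*

$$D+1\le\tfrac14(k/4)^{h/2}$$

*has capacity at least $\lfloor k/2\rfloor$.*

**Proof.** Suppose not. Take $p=h$, $n=\lfloor k/2\rfloor$, $\delta=1/2$, and

$$\gamma=\frac1{2^{h+8}\sqrt n\,(D+1)},\qquad A=\{a:\ \|a\|\le1,\ a_c=\gamma\mathbf 1\text{ for some }c\}.$$

If $Z\theta$ is within $\sigma\gamma\sqrt n$ of $A$, then (4) with $\lambda=1/\gamma$ shows that $\Theta(\theta)$ fits $(X(Z),\mathbf 1)$. Indeed, the weight norm is $\sqrt h/\gamma\le64\sqrt d\,k^{h/2}\le B$. Let $G$ and $H$ be given by Lemma 3.1.

Suppose that $a$ has a zero block. Replacing that block by $\gamma\mathbf 1$ gives a point of $A$. By (P1) and Lemma 4.2(a), applied to both profiles,

$$H(a)\le G(a)+32\gamma\sqrt n. \tag{12}$$

For $I\subseteq\{1,\dots,h\}$, let $a^I$ be $Z\theta$, for independent uniform $Z$ and $\theta$, with the blocks in $I$ replaced by zero. Its law is invariant under the sign action, so (P2) gives $\mathbb EG(a^I)=0$. By (12),

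$$0\le\mathbb EH(a^I)\le32\gamma\sqrt n\qquad\text{for }I\ne\emptyset.$$

Let $\widetilde U$ and $\widetilde W$ be the maps that define the profile $H$. The number $\mathbb EH(a^I)$ is obtained by applying $\mathcal R$ to $\widetilde W$ in the blocks of $I$ and $\mathcal E$ in the other blocks, and taking the $L^2$ inner product with $\widetilde U$. Lemma 6.1 therefore gives

$$\sum_I(-1)^{|I|}\,\mathbb EH(a^I)=\big\langle\widetilde U,(\mathcal E-\mathcal R)^{\otimes h}\widetilde W\big\rangle\le(4/k)^{h/2}.$$

Combining these bounds with (P3), we obtain

$$\frac1{2(D+1)}\le(4/k)^{h/2}+2^{h+5}\gamma\sqrt n\le\frac1{4(D+1)}+\frac1{8(D+1)},$$

which is a contradiction. ∎

### 6.2 A Formulation of Small Capacity

The exponent in Theorem 6.1 is optimal up to a constant factor. To see this, we linearize determinants by minors, a classical device also used for the MinRank problem [25]. We then impose constraints like those of *r*ASO in the sample space of each task.

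**Proposition 6.1.** *For every finite $B$ and every $\sigma\in(0,1)$, there is a convex formulation for regression of size at most $(ed/h)^{2h}$ and capacity less than $4h/(1-\sigma^2)$. Its sets are defined by linear matrix inequalities.*

**Proof.** Let $\varphi(\Theta)$ list the minors of $\Theta^T\Theta$ of orders $1,\dots,h$. There are $\sum_{j=1}^h\binom dj^2\le(ed/h)^{2h}$ of them. Put

$$\lambda=\frac{n(1-\sigma^2)}{2B^2},\qquad S=I+\lambda^{-1}X\Theta^T\Theta X^T.$$

The determinant and the cofactors of $S$ are affine functions of the minors of $S-I$. Those of order above $h$ vanish, and the others are linear in $\varphi(\Theta)$ by the Cauchy–Binet formula. Hence there are affine maps $\Delta$ and $\Gamma$, depending on $X$ but not on $y$, with

$$\Delta(\varphi(\Theta))=\det S,\qquad\Gamma(\varphi(\Theta))=(\det S)\,S^{-1}.$$

We may take $\Gamma$ to be symmetric. Let $\mathcal C(X,y)$ consist of the points $M$ at which

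$$\Delta\ge1,\qquad0\preceq\Gamma\preceq\Delta I,\qquad\operatorname{tr}\Gamma\ge(n-h)\Delta,\qquad y^T\Gamma y\le\tfrac n2(1+\sigma^2)\Delta.$$

Every lifted structure satisfies the first three constraints. If $\Theta$ fits $(X,y)$, it also satisfies the fourth, because

$$y^TS^{-1}y=\min_v\ \|X\Theta^Tv-y\|^2+\lambda\|v\|^2\le n\sigma^2+\lambda B^2.$$

Now suppose that $M$ accepts some labeling of $X$, and put $\Pi=I-\Gamma(M)/\Delta(M)$. Then $\Pi\succeq0$, and $\mathbb E\,y^T\Pi y=\operatorname{tr}\Pi\le h$ for uniform $y$. Each accepted $y$ satisfies $y^T\Pi y\ge n(1-\sigma^2)/2$. By Markov's inequality, the accepted fraction is at most $2h/(n(1-\sigma^2))$. ∎

## 7 Conclusion and Future Work

We have studied convex formulations that couple tasks through a fixed lifting of a shared subspace. In classification with unbounded weights, one shared direction can be handled with $d^2$ variables. Two shared directions already require $2^{\Omega(d)}$ variables before the capacity falls more than a constant factor below that of independent learning. In regression, the corresponding size is $(d/h)^{\Theta(h)}$. Guarantees for all solutions of a formulation of moderate size must therefore rest on further conditions, such as a large margin, regular inputs, or the spectral gap of [7].

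Our bounds do not cover liftings chosen after the inputs are seen, or rules that select a particular solution among those accepted. Whether either freedom helps in distribution-free classification remains open. It would also be useful to determine the best size for each margin, and the exact regression exponent, which lies between $h/2$ and $2h$.

## References

[1] R. Caruana. Multitask Learning. *Machine Learning* 28:41–75, 1997.

[2] J. Baxter. A Model of Inductive Bias Learning. *J. Artificial Intelligence Research* 12:149–198, 2000.

[3] R. K. Ando and T. Zhang. A Framework for Learning Predictive Structures from Multiple Tasks and Unlabeled Data. *JMLR* 6:1817–1853, 2005.

[4] A. Maurer, M. Pontil, and B. Romera-Paredes. The Benefit of Multitask Representation Learning. *JMLR* 17, 2016.

[5] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with Very Few Samples Per Task. *Proc. COLT*, 2024.

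[6] A. Argyriou, T. Evgeniou, and M. Pontil. Convex Multi-Task Feature Learning. *Machine Learning* 73:243–272, 2008.

[7] J. Chen, L. Tang, J. Liu, and J. Ye. A Convex Formulation for Learning a Shared Predictive Structure from Multiple Tasks. *IEEE TPAMI* 35(5):1025–1038, 2013.

[8] N. Tripuraneni, C. Jin, and M. I. Jordan. Provable Meta-Learning of Linear Representations. *Proc. ICML*, 2021.

[9] E. Boursier, M. Konobeev, and N. Flammarion. Trace Norm Regularization for Multi-Task Learning with Scarce Data. *Proc. COLT*, 2022.

[10] S. Ding, F. Du, and C. Fang. Near-Optimal and Efficient First-Order Algorithm for Multi-Task Learning with Shared Linear Representation. arXiv:2605.00473, 2026.

[11] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. Multitask Learning via Shared Features: Algorithms and Hardness. *Proc. COLT*, 2023.

[12] A. Daniely, N. Linial, and S. Shalev-Shwartz. The Complexity of Learning Halfspaces Using Generalized Linear Methods. *Proc. COLT*, 2014.

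[13] B. Chornomaz, S. Moran, and T. Waknine. On Reductions and Representations of Learning Problems in Euclidean Spaces. arXiv:2411.10784, 2024.

[14] J. Forster. A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity. *J. Computer and System Sciences* 65(4):612–625, 2002.

[15] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[16] M. Bun, N. S. Mande, and J. Thaler. Sign-Rank Can Increase Under Intersection. arXiv:1903.00544, 2019.

[17] M. Bun and M. Juvekar. UPP$^{\mathrm{cc}}$ is Not Closed Under Intersection. arXiv:2610.37634, 2026.

[18] T. M. Cover. Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition. *IEEE Trans. Electronic Computers* 14:326–334, 1965.

[19] V. Lafforgue. Un Renforcement de la Propriété (T). *Duke Math. J.* 143:559–602, 2008.

[20] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

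[21] K. Purbhoo. A Nullstellensatz for Amoebas. *Duke Math. J.* 141:407–445, 2008.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[23] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge Univ. Press, 2014.

[24] B. Klartag and O. Regev. Quantum One-Way Communication Can Be Exponentially Stronger Than Classical Communication. *Proc. STOC*, 2011.

[25] M. Bardet et al. Improvements of Algebraic Attacks for Solving the Rank Decoding and MinRank Problems. *Proc. ASIACRYPT*, 2020.
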